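\documentclass[12pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}

\newtheorem{rem}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bg}{\overline{\gamma}}
\newcommand{\bw}{\overline{w}}
\newcommand{\bo}{\overline{\omega}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}

\title{The price of an unknown Gaussian law in filtering problems with exponential criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scalar Gaussian sequence, observed through $Y_t=A_tX_t+\varepsilon_t$, is to be filtered under the risk-averse criterion $\E\exp\{\frac\mu2\sum_{t\le T}Q_t(X_t-h_t)^2\}$. The optimal filter of Kleptsyna, Le Breton and Viot uses the mean and covariance of the signal. We find the worst-case loss when these are only known to belong to a list of $N$ candidates, assuming that $\kappa=2\mu Q_t/A_t^2\in(0,2]$ does not depend on $t$. For $\kappa<1$, one filter stays within the factor $N^{\kappa/(1-\kappa)}$ of the optimal risk of every candidate at every horizon, and no smaller factor works for all lists. Unequal factors are characterized exactly by a Kraft inequality. For $1\le\kappa\le3/2$ and $2\le N\le2^T$, the logarithm of the worst-case factor is of order $T^{1/4}(\log N)^{3/4}+(\kappa-1)^3T$. A single filter attains the optimal exponential rate for all centered stationary Gaussian signals with continuous spectral density if and only if $\kappa\le1$.
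\end{abstract}

\section{Introduction}

In the linear exponential Gaussian (LEG) filtering problem one minimizes an exponential moment of the cumulative squared error. For Gauss-Markov signals the solution is classical; see Whittle \cite{whittle} and Speyer \textit{et al.} \cite{speyer}. Kleptsyna, Le Breton and Viot removed the Markov assumption, in continuous time in \cite{KLV08} and in discrete time in \cite{KLV}. Their filter is optimal for an arbitrary Gaussian signal, but it is computed from the whole mean and covariance functions. One may ask how much of this optimality survives when these functions are not given.

For quadratic criteria such questions go back at least to the bank of Kalman filters of Magill \cite{magill}. No and Weissman \cite{NW} identified the minimax filtering regret in continuous time with a channel capacity. Regret bounds of order $\log N$ for $N$ candidates were proved by Leung and Barron \cite{LB} for non-causal least squares estimators, and by Adjakossa \textit{et al.} \cite{AGW} for Kalman predictors. Closer to the exponential criterion, Orguner and Demirekler \cite{OD} construct approximate risk-sensitive multiple-model filters, and Kjellqvist and Rantzer \cite{KR} treat a finite set of linear systems under a deterministic worst-case criterion. Merhav \cite{merhav} gives sufficient conditions for one strategy to attain the optimal growth rate of an exponential moment for all memoryless sources on a finite alphabet. We have not found in these works, or elsewhere, a sharp comparison between the exponential risk of an adaptive filter and that of the LEG filter which knows the signal law.

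Here we make this comparison in the setting of \cite{KLV}. A \emph{model} is a pair $\theta=(m,K)$, the mean and covariance of a real Gaussian sequence $X=(X_t)_{t\ge1}$, possibly degenerate. The observations are
$$
Y_t=A_tX_t+\varepsilon_t,\qquad t\ge1,
$$
where the $\varepsilon_t$ are i.i.d. $\mN(0,1)$ and independent of $X$. A \emph{filter} is a sequence $h$ in which $h_t$ is a Borel function of $Y_1,\dots,Y_t$. We write $\YY_t=\sigma(Y_1,\dots,Y_t)$. Given $\mu>0$, $Q_t>0$ and $A_t\ne0$, the risk of $h$ and its ratio to the optimal risk are
$$
J_T^\theta(h)=\E_\theta\exp\Big\{\frac\mu2\sum_{t=1}^TQ_t(X_t-h_t)^2\Big\},\qquad
\rho_T^\theta(h)=\frac{J_T^\theta(h)}{\inf_{h'}J_T^\theta(h')}.
$$
For a list of models $\theta_i$ we abbreviate $\rho_T^{\theta_i}$ to $\rho^i_T$. The worst-case price of not knowing which of $N$ models is in force is
$$
\Pi_T(N)=\sup_{\theta_1,\dots,\theta_N}\ \inf_h\ \max_{i\le N}\rho_T^i(h).
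$$
Throughout, we assume that
\begin{equation}\label{kappa}
\kappa=\frac{2\mu Q_t}{A_t^2}\quad\text{does not depend on $t$, and}\quad 0<\kappa\le2 .
\end{equation}
The inequality $\kappa\le2$ is the condition $A_t^2-\mu Q_t\ge0$ of \cite[Remark 1]{KLV}, under which the LEG problem is solved there for every model.

Our first goal is to compute $\sup_T\Pi_T(N)$. It equals $N^{\kappa/(1-\kappa)}$ for $\kappa<1$, and it is infinite for $\kappa\ge1$ as soon as $N\ge2$. Thus adaptation at a bounded price is possible on exactly half of the range \eqref{kappa}. Our second goal is to find how fast the price grows at and above the threshold. The upper bounds hold for arbitrary Gaussian models, whereas the lower bounds need only signals with independent coordinates.

Section \ref{ADAPT} states the result for $\kappa<1$ and proves its positive part. The filter is built in Section \ref{TEMP}, and the transport inequality on which it rests is proved in Section \ref{TRANS}. Section \ref{LOWER} contains the lower bounds. Section \ref{CRIT} treats $\kappa\ge1$, and Section \ref{PC} gives two applications. The chain rule for relative entropy and the inequalities of Pinsker and Fano are used freely; see \cite{CT}.

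\section{Solution of the adaptive LEG filtering problem}\label{ADAPT}

\begin{theorem}\label{main}
Suppose that $0<\kappa<1$ and put $\beta=\kappa/(1-\kappa)$. Let $c_1,c_2,\dots$ be a finite or infinite sequence of positive numbers.
\begin{enumerate}
\item[(i)] If
\begin{equation}\label{kraft}
\sum_i c_i^{-1/\beta}\le1,
\end{equation}
then for any models $\theta_1,\theta_2,\dots$ there is a filter $h$ such that $\rho_T^i(h)\le c_i$ for all $i$ and all $T$.
\item[(ii)] If \eqref{kraft} fails, there are finitely many centered i.i.d. models $\theta_1,\dots,\theta_N$ and a horizon $T$ such that every filter has $\rho^i_T(h)>c_i$ for some $i\le N$.
\end{enumerate}
In particular, $\Pi_T(N)$ is nondecreasing in $T$ and tends to $N^{\kappa/(1-\kappa)}$.
\end{theorem}

Part (i) is proved at the end of Section \ref{TEMP}, and the rest in Section \ref{LOWER}. Replacing $X_t$ and $h_t$ by $A_tX_t$ and $A_th_t$, we work from now on with
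$$
Y_t=X_t+\varepsilon_t,\qquad J_T^\theta(h)=\E_\theta\exp\Big\{\frac\kappa4\sum_{t=1}^T(X_t-h_t)^2\Big\}.
$$
When $A_t$ varies with $t$, the words ``i.i.d.'' and ``stationary'' refer everywhere in this paper to the normalized signal $(A_tX_t)$.

\begin{rem}
Condition \eqref{kraft} is Kraft's inequality for the lengths $\beta^{-1}\log c_i$. Its combination with H\"older's inequality below is the one used by Campbell \cite{campbell} for codes with exponential cost.
\end{rem}

\subsection{A tempered risk-sensitive recursion}\label{TEMP}

For $z\in\RR$ and $0<w\le1$, let $n_{z,w}$ be the density of $\mN(z,1/w)$, let $\varphi=n_{0,1}$, and put
\begin{equation}\label{ell}
\ell_{z,w}(y,g)=\frac{\kappa\,[\,g-y+w(y-z)\,]^2}{2(2-\kappa+\kappa w)},\qquad S=1-\frac\kappa2 .
\end{equation}
The next lemma restates Theorem 1 and the conditional Cameron-Martin formula (Proposition 2) of \cite{KLV}. Our $z_t$ is the process $Z^h_t$ of that paper. We include a short verification.

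\begin{lemma}\label{CM}
To each model correspond numbers $\bg_t\ge0$, $w_t=1/(1+\bg_t)$, and affine functions $z_t$ of $(y_s,h_s)_{s<t}$, such that
\begin{equation}\label{opt}
\inf_hJ_T(h)=\prod_{t=1}^T\Big[\frac{1+\bg_t}{1+S\bg_t}\Big]^{1/2}
\end{equation}
and, for every filter,
\begin{equation}\label{repr}
\rho_T(h)=\int_{\RR^T}L_T\,dy,\qquad L_T=\prod_{t=1}^Tn_{z_t,w_t}(y_t)\,e^{\ell_{z_t,w_t}(y_t,h_t)} .
\end{equation}
The ratio $\rho_T(h)$ is nondecreasing in $T$. If the $X_t$ are independent and centered, then $z_t=0$ and $\bg_t=\E X_t^2$.
\end{lemma}

\paragraph{Proof} Fix real sequences $y,h$. Let $\nu_t$ be the law of $X$ multiplied by
$$
\prod_{s\le t}\varphi(y_s-x_s)\,e^{\kappa(x_s-h_s)^2/4}.
$$
The coefficient of $x_s^2$ in the exponent is $-S/2\le0$. So $\nu_t$ is a finite multiple of a Gaussian law whose covariance does not depend on $(y,h)$ and whose mean is affine in $(y,h)$. Let $z_t$ and $\bg_t$ be the mean and variance of $x_t$ under the normalized $\nu_{t-1}$. By Bayes' formula, the ratio of the masses of $\nu_t$ and $\nu_{t-1}$ is $n_{z_t,w_t}(y_t)\,\E e^{\kappa(X'-h_t)^2/4}$, where $X'\sim\mN(y_t-w_t(y_t-z_t),1-w_t)$. This equals
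$$
\Big[\frac{1+\bg_t}{1+S\bg_t}\Big]^{1/2}n_{z_t,w_t}(y_t)\,e^{\ell_{z_t,w_t}(y_t,h_t)} .
$$
Hence $J_T(h)$ is the product in \eqref{opt} times $\int L_T$. As $\ell\ge0$, integration in the last variable gives $\int L_T\ge\int L_{T-1}\ge\dots\ge1$. Equality holds for the filter $h_t=y_t-w_t(y_t-z_t)$. The last assertion is clear from the definition of $\nu_{t-1}$. \qed

\medskip
For $0<p<1$ and $\Delta\ge0$, consider the following one-step condition.
\begin{enumerate}
\item[$(H_{p,\Delta})$] For every positive continuous probability density $R$ on $\RR$ there is a continuous function $r$ such that, for all $z\in\RR$ and $0<w\le1$,
$$
\int R(y)^{1-p}\Big[n_{z,w}(y)\,e^{\ell_{z,w}(y,\,y-r(y))}\Big]^p dy\le e^{p\Delta}.
$$
\end{enumerate}

\begin{proposition}\label{onestep}
(a) If $\kappa<1$, then $(H_{p,\Delta})$ holds with $p=1-\kappa$ and $\Delta=0$.

(b) Let $\kappa\ge1$ and $\zeta=2(\kappa-1)/\kappa$. If $\eta>0$ and $\zeta+\eta\le1/2$, then $(H_{p,\Delta})$ holds with $p=\eta/5$ and $\Delta=\frac43(\zeta+\eta)^3$.
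\end{proposition}

The proof is postponed to Section \ref{TRANS}. Take models $\theta_1,\dots,\theta_N$, weights $\pi_i>0$ of sum one, and a nonincreasing sequence $p_t\in(0,1)$. Define a filter recursively by
\begin{equation}\label{rec}
\hat h_t=\argmin_{g\in\RR}\ \sum_{i=1}^N\pi_i\Big[L^i_{t-1}\,n_{z^i_t,w^i_t}(y_t)\exp\ell_{z^i_t,w^i_t}(y_t,g)\Big]^{p_t},
\end{equation}
where $L_0^i=1$ and all the $z^i_t$, $L^i_{t-1}$ are computed along $\hat h$. The function of $g$ is strictly convex. Its minimizer lies in the convex hull of the points $y_t-w^i_t(y_t-z^i_t)$, and by induction it is continuous in $y_1,\dots,y_t$. For $N=1$, \eqref{rec} gives the filter of \cite{KLV}.

\begin{proposition}\label{potential}
If $(H_{p_t,\Delta_t})$ holds for every $t$, then for every $T$
\begin{equation}\label{pot}
\sum_{i=1}^N\pi_i^{1/p_T}\rho_T^i(\hat h)\le\exp\sum_{t=1}^T\Delta_t .
\end{equation}
\end{proposition}

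\paragraph{Proof} We use a potential argument, as in prediction with expert advice \cite{CBL}. The potential is the power mean
$$
W_t=\Big[\sum_i\pi_i(L^i_t)^{p_t}\Big]^{1/p_t},\qquad W_0=1,
$$
whose integral has the form of Sibson's information radius \cite{sibson}. Fix $y_1,\dots,y_{t-1}$ and write $p=p_t$. Given $R$, compare $\hat h_t$ in \eqref{rec} with $g=y_t-r(y_t)$. This gives
$$
\int R^{1-p}\,W_t^{p}\,dy_t\le e^{p\Delta_t}\sum_i\pi_i(L^i_{t-1})^p\le e^{p\Delta_t}W_{t-1}^p,
$$
because power means increase with their exponent. Choose $R=\min(W_t,M\varphi)/Z_M$, where $Z_M$ is the normalizing constant. The left side is then at least $Z_M^p$. Letting $M\to\infty$ we obtain $\int W_t\,dy_t\le e^{\Delta_t}W_{t-1}$, and so $\int W_T\,dy\le\exp\sum_{t\le T}\Delta_t$. Finally $\sum_i\pi_i^{1/p_T}L^i_T\le W_T$, since $1/p_T\ge1$. \qed

\begin{lemma}\label{compact}
Let $(\theta_i)$ be a finite or countable list of models. Let $h^n$ be filters with $\limsup_n\rho_T^i(h^n)\le c_{i,T}<\infty$ for all $i,T$. Then some filter $h$ satisfies $\rho^i_T(h)\le c_{i,T}$ for all $i,T$.
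\end{lemma}

\paragraph{Proof} For each $t$, the sequence $(h^n_t)_n$ is eventually bounded in $L^2$ of the law of $(Y_1,\dots,Y_t)$ under $\theta_1$. Along a diagonal subsequence it has a weak limit $h_t$ for every $t$. Fix $T$. By Mazur's lemma, suitable convex combinations of tails of this subsequence converge to $(h_1,\dots,h_T)$ in norm, and after another extraction almost surely. The convergence is almost sure under every model, because $(Y_1,\dots,Y_T)$ always has a positive density. Convexity of $J_T^{\theta_i}$ and Fatou's lemma give the claim. \qed

\paragraph{Proof of Theorem \ref{main}(i)} By Lemma \ref{compact} it is enough to treat a finite list. Let $p=1-\kappa$ and
$$
\mathcal C=\{x\in\RR^N:\ \text{some filter has }\sup_T\rho^i_T(h)\le x_i\text{ for all }i\}.
$$
This set is convex, is closed by Lemma \ref{compact}, lies in $[1,\infty)^N$, and is stable under increase of the coordinates. Propositions \ref{onestep}(a) and \ref{potential}, with the monotonicity in $T$, show that for any weights $\pi$ it contains a point with $\sum_i\pi_i^{1/p}x_i\le1$.

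Suppose that $c\notin\mathcal C$. Then there is a vector $v\ge0$ with $v\cdot c<\inf_{\mathcal C}v\cdot x$. A small increase of $v$ preserves this inequality, so after rescaling we may take $v_i=\pi_i^{1/p}$ for some positive weights of sum one. It follows that $v\cdot c<1$. Since $p/(1-p)=1/\beta$, H\"older's inequality and \eqref{kraft} give the contradiction
$$
1=\sum_i(v_ic_i)^pc_i^{-p}\le(v\cdot c)^p\Big(\sum_ic_i^{-1/\beta}\Big)^{1-p}<1 .
$$
Hence $c\in\mathcal C$. \qed

\begin{rem}
\begin{enumerate}
\item The last argument is not constructive. The explicit filter \eqref{rec}, with $p_t=1-\kappa$ and equal weights, already has $N^{-1}\sum_i\rho^i_T\le N^\beta$.
\item Part (i) remains true if $2\mu Q_t/A_t^2$ varies with $t$ and is at most $\kappa$. Indeed, Lemma \ref{CM} holds with a time-dependent $\kappa$, and \eqref{ell} increases with $\kappa$.
\end{enumerate}
\end{rem}

\subsection{An auxiliary transport inequality}\label{TRANS}

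We have to attach to a density $R$ one function $r$ that is close to $w(y-z)$ whenever $R$ is close to $n_{z,w}$. The score $-R'/R$ is not suitable, since relative entropy does not control derivatives. We use a multiple of the monotone transport map instead.

Let $F$ be the increasing $C^1$ diffeomorphism of $\RR$ that carries $R$ to $\mN(0,1)$. Put
\begin{equation}\label{defr}
\xi=\min(1,F'),\qquad b=\int\xi R\,dy\in(0,1],\qquad r=bF .
\end{equation}
We write $D(P\|R)=\int P\log(P/R)$.

\begin{theorem}\label{transport}
Let $P,R$ be positive continuous probability densities, $z\in\RR$ and $0<a\le1$. Suppose that $D_1=D(P\|R)$ and $D_2=D(P\|n_{z,a^2})$ are finite. Let $\mE$ be the norm of $r(y)-a^2(y-z)$ in $L^2(P)$. Then
\begin{equation}\label{T1}
\mE\le2\sqrt{D_1}+\sqrt{2(1+a^2)D_2}\,.
\end{equation}
Moreover, if $\zeta\ge0$, $\eta>0$ and $\zeta+\eta\le1/2$, then
\begin{equation}\label{T2}
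\frac{\mE^2}{2(1-\zeta+a^2)}\le D_2+\frac9{2\eta}D_1+\frac43(\zeta+\eta)^3 .
\end{equation}
\end{theorem}

\paragraph{Proof} There are five steps.

\textbf{I.} (Elementary inequalities.) For $x>0$ let
$$
\psi(x)=\sqrt{2(x-1-\log x)},\qquad\omega(x)=1-\min(x,1/x).
$$
Then
\begin{equation}\label{el1}
\psi^2\ge\omega^2+\tfrac23\omega^3,\qquad x-1\le\psi+\tfrac12\psi^2,\qquad
\psi^2\ge\frac{3(x-1)^2}{2x+1}\ \ (x\ge1).
\end{equation}
The first inequality follows from the logarithmic series if $x\le1$, and from $\psi(x)\ge\psi(1/x)$ if $x\ge1$. The second says that $\log x\le\psi(x)$, which follows from $e^u\ge1+u+u^2/2$ for $u\ge0$. For the third, comparison of derivatives reduces it to $(2x+1)^2\ge3x(x+2)$.

Next, for $u,x>0$,
\begin{equation}\label{el2}
|\min(1,ux)-\min(1,u)|\le\omega(x),
\end{equation}
because both numbers are at most $1$ and the smaller is at least $\min(x,1/x)$ times the larger. Also
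\begin{equation}\label{el3}
\min(1,ax)-a\le k(a)\psi(x),\qquad k(a)=\sqrt{a(2+a)/3}\,.
\end{equation}
This is trivial for $x\le1$. For $1\le x\le1/a$ it follows from the third inequality in \eqref{el1}, as $2x+1\le(2+a)/a$. For larger $x$ the left side is constant and $\psi$ increases.

Finally,
\begin{equation}\label{el4}
\chi(d):=-\log(1-d)+d/3-2d^2-d^3\ge0,\qquad0\le d<1 .
\end{equation}
Indeed, $\chi''=(1-d)^{-2}-4-6d$ is convex, negative at $0$ and $1/2$, and positive at $4/5$. So $\chi$ is concave on $[0,d_0]$ and convex on $[d_0,1)$ for some $d_0\in(1/2,4/5)$. We have $\chi(4/5)>0.08$ and $\chi'(4/5)=16/75$, so the tangent at $4/5$ is positive on $[1/2,1)$. Thus $\chi>0$ on $[d_0,1)$. Concavity and $\chi(0)=0$ take care of $[0,d_0]$.

\medskip
\textbf{II.} (Two consequences of finite entropy.) Put $q=1-e^{-D_1}$. We claim that for $0\le f\le1$,
\begin{equation}\label{change}
\int fR\le\|f\|_{L^2(P)}+q .
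\end{equation}
Let $s=\|f\|_{L^2(P)}$; we may assume $s>0$. For $x\ge s-1$ we have
$$
x-\log(1+x)=\int_0^x\frac{u\,du}{1+u}\le\frac{x^2}{2s}.
$$
With $x=s-f$ this reads $\log(1+s-f)\ge(s^2-f^2)/(2s)$, and the right side has $P$-mean zero. Jensen's inequality now gives
$$
\log\int(1+s-f)R\ \ge\ \int P\log(1+s-f)-D_1\ \ge\ -D_1,
$$
which is \eqref{change}.

Let $G\sim\mN(0,1)$, and let $\tau$ be the increasing $C^1$ diffeomorphism for which $\tau(G)$ has density $P$. Put $V=F\circ\tau$ and $U=a(\tau-z)$. Below, these maps and their derivatives are evaluated at $G$, and $\|\cdot\|$ is the $L^2$ norm. We have
\begin{equation}\label{decomp}
\mE=\|b(V-G)-a(U-G)+(b-a)G\|,\qquad\xi(\tau)=\min(1,aV'/U').
\end{equation}
Set $\alpha_1=\|V-G\|$, $\alpha_2=\|U-G\|$, $e_1=\|\psi(V')\|$ and $e_2=\|\psi(U')\|$. Then
\begin{equation}\label{tal}
2D_j=\alpha_j^2+e_j^2,\quad\text{and so}\quad\alpha_j+e_j\le2\sqrt{D_j},\qquad j=1,2 .
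\end{equation}
This is the identity behind Talagrand's inequality \cite{talagrand}. To see it, note that $D_1$ is the entropy of the law of $V$ relative to $\mN(0,1)$. Hence $\E V^2<\infty$ and $D_1=\E[\frac12(V^2-G^2)-\log V']$. It remains to use $\E[GV]=\E V'$, which holds for increasing maps by Tonelli's theorem. The same argument applies to $U$.

\medskip
\textbf{III.} (Proof of \eqref{T1} for $b\le a$.) Let $\sigma=1-b/a\in[0,1)$ and $f=(1-\xi/a)_+$. By \eqref{decomp} and \eqref{el1},
$$
f(\tau)\le(1-V'/U')_+\le\omega(V')+\omega(U')\le\psi(V')+\psi(U').
$$
So \eqref{change} gives $\sigma\le e_1+e_2+D_1$. We claim that
\begin{equation}\label{claim}
(1-\sigma)\alpha_1+\sigma\le u+e_2,\qquad\text{where }u=2\sqrt{D_1}.
\end{equation}
If $u\ge1$, the left side is at most $\max(\alpha_1,1)\le u$. If $u<1$, then $\alpha_1<1$, and the left side is at most
$$
\alpha_1+e_1(1-\alpha_1)+D_1+e_2=\alpha_1+e_1+\tfrac12(\alpha_1-e_1)^2+e_2 .
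$$
Here $(\alpha_1-e_1)^2=u^2-(\alpha_1+e_1)^2\le2(u-\alpha_1-e_1)$, because $\alpha_1+e_1\le u<1$. This proves \eqref{claim}. By \eqref{decomp},
$$
\mE\le a[(1-\sigma)\alpha_1+\sigma+\alpha_2]\le a[u+e_2+\alpha_2]\le2\sqrt{D_1}+2a\sqrt{D_2},
$$
and \eqref{T1} follows from $4a^2\le2(1+a^2)$.

\medskip
\textbf{IV.} (Proof of \eqref{T1} for $b>a$.) By \eqref{el2} and \eqref{el3},
$$
(\xi(\tau)-a)_+\le k(a)\psi(V')+\psi(U').
$$
Applying \eqref{change} to $f=(\xi-a)_+/(1-a)$, we get $b-a\le k(a)e_1+e_2+(1-a)q$. So the number $d=(b-a-e_2)_+$ satisfies
\begin{equation}\label{dbound}
d\le1-a,\qquad d\le k(a)e_1+(1-a)q,\qquad0\le b-a-d\le e_2 .
\end{equation}
Let $B=\|b(V-G)+dG\|$. By \eqref{decomp} and the Cauchy-Schwarz inequality,
$$
\mE\le B+e_2+a\alpha_2\le B+\sqrt{2(1+a^2)D_2}.
$$
It remains to show that $B^2\le4D_1$. If $d\le e_1$, this follows from \eqref{tal}.

Let $d>e_1$. The function $k$ is concave on $[0,1]$, being the geometric mean of two affine functions, and $k(1)=1$. Since $a\le1-d$, \eqref{dbound} gives
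$$
q\ge d\,\frac{1-k(a)}{1-a}\ge1-k(1-d).
$$
Thus $e^{-2D_1}\le(1-d)(1-d/3)$, and \eqref{el4} yields $2D_1\ge2d^2+d^3$. On the other hand, \eqref{el1} gives $\E[G(V-G)]=\E(V'-1)\le e_1+e_1^2/2$. Therefore
$$
B^2\le\alpha_1^2+2de_1+de_1^2+d^2\le\alpha_1^2+e_1^2+2d^2+d^3\le4D_1 .
$$

\medskip
\textbf{V.} (Proof of \eqref{T2}.) Let $\bo=\E\,\omega(U')$. Two applications of \eqref{el2} give $|\xi(\tau)-a|\le\omega(V')+\omega(U')$. With Pinsker's inequality we obtain $|b-a|\le\sqrt{D_1/2}+e_1+\bo$. Then \eqref{decomp} and \eqref{tal} give
$$
\mE\le a\alpha_2+\bo+3\sqrt{D_1}.
$$
Put $s=\zeta+\eta\le1/2$. The Cauchy-Schwarz inequality with weights $a^2$, $1-s$, $\eta$ shows that
$$
\frac{\mE^2}{1-\zeta+a^2}\le\alpha_2^2+(1+2s)\bo^2+\frac9\eta D_1 .
$$
By \eqref{el1} and Jensen's inequality, $\bo^2\le e_2^2-\frac23\bo^3$. Since $2sx^2-\frac23x^3\le\frac83s^3$ for $x\ge0$, the right side is at most $2D_2+\frac83s^3+9D_1/\eta$. \qed

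\paragraph{Proof of Proposition \ref{onestep}} Take $r$ from \eqref{defr}, and write $n=n_{z,w}$, $a=\sqrt w$ and $\ell=\ell_{z,w}(y,y-r(y))$. In both cases we have, for every $P$ as in Theorem \ref{transport},
\begin{equation}\label{dual}
\int\ell P=\frac{\kappa\,\mE^2}{2(2-\kappa+\kappa w)}\le\frac{1-p}pD_1+D_2+\Delta .
\end{equation}
In case (a), $(1-p)/p=\beta$, and \eqref{T1} gives
$$
\mE^2\le\Big(\frac4\beta+2(1+w)\Big)(\beta D_1+D_2)=\frac{2(2-\kappa+\kappa w)}{\kappa}\,(\beta D_1+D_2).
$$
In case (b), \eqref{dual} follows from \eqref{T2}, because $(2-\kappa)/\kappa=1-\zeta$ and $5/\eta-1\ge9/(2\eta)$.

Now let $P=R^{1-p}n^pe^{p\min(\ell,M)}/Z_M$. The normalizing constant $Z_M$ is finite by H\"older's inequality, and
$$
(1-p)\log(P/R)+p\log(P/n)=p\min(\ell,M)-\log Z_M .
$$
The right side is bounded, and the negative parts of both logarithms are $P$-integrable. So $D_1$ and $D_2$ are finite. Integrating against $P$ and using \eqref{dual}, we get $\log Z_M\le p\Delta$. Let $M\to\infty$. \qed

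\section{Lower bounds for all filters}\label{LOWER}

Fix $0<\delta<1$. Consider finitely many models in which the $X_t$ are independent and centered, with
$$
w^i_t=\frac1{1+\E_{\theta_i}X_t^2}\in[1-\delta,1].
$$
We test a filter on an auxiliary observation process which reveals the model more slowly than the true one. Bounding an exponential moment from below by a change of measure is a standard device; see \cite{merhav}.

Fix weights $\pi_i>0$ of sum one and a number $p\in[0,1)$. Under a new probability $\tP$, let $\Theta$ have law $\pi$. Given $\Theta$ and $\YY_{t-1}$, let $Y_t$ have law $\mN(0,1/u_t)$, where
$$
u_t=p\,w_t^\Theta+(1-p)\bw_t,\qquad\bw_t=\tE(w_t^\Theta\,|\,\YY_{t-1}).
$$
This recursive definition involves neither a filter nor a horizon. Let $v_t=\tE(w^\Theta_t-\bw_t)^2$. Let $I_T$ be the mutual information between $\Theta$ and $(Y_1,\dots,Y_T)$ under $\tP$, and put $\kappa_\delta=\kappa(1-\delta)^{5/2}$.

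\begin{proposition}\label{lower}
For every filter $h$ and every $T$,
\begin{equation}\label{low1}
\sum_i\pi_i\log\rho^i_T(h)\ge\frac{\kappa_\delta-(1-p)^2}{4(1-\delta)^2}\sum_{t=1}^Tv_t .
\end{equation}
Moreover,
\begin{equation}\label{low2}
I_T\le\frac{p^2}{4(1-\delta)^2}\sum_{t=1}^Tv_t .
\end{equation}
\end{proposition}

\paragraph{Proof} For $u,w\in[1-\delta,1]$, Taylor's formula gives
\begin{equation}\label{klg}
D(n_{0,u}\|n_{0,w})=\frac12\Big(\frac wu-1-\log\frac wu\Big)\le\frac{(w-u)^2}{4(1-\delta)^2}.
\end{equation}
Apply Jensen's inequality to \eqref{repr} under the conditional law of $Y$ given $\Theta=i$, and average over $i$:
$$
\sum_i\pi_i\log\rho^i_T(h)\ge\sum_{t=1}^T\tE\Big[\ell_{0,w_t^\Theta}(Y_t,h_t)-D(n_{0,u_t}\|n_{0,w^\Theta_t})\Big].
$$
Since $w_t^\Theta-u_t=(1-p)(w^\Theta_t-\bw_t)$, the mean of the entropy term is at most $(1-p)^2v_t/(4(1-\delta)^2)$.

For the other term, use $\ell_{0,w}(y,g)\ge\frac\kappa4(g-y+wy)^2$ and $n_{0,u_t}\ge\sqrt{1-\delta}\,\varphi$. Writing $h_t(y)$ for $h_t(Y_1,\dots,Y_{t-1},y)$, we find
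$$
\tE\,\ell_{0,w_t^\Theta}(Y_t,h_t)\ge\frac{\kappa\sqrt{1-\delta}}4\int\tE\big(h_t(y)-y+w^\Theta_ty\big)^2\varphi(y)\,dy .
$$
For fixed $y$ the variable $h_t(y)-y$ is $\YY_{t-1}$-measurable, so the inner expectation is at least $y^2v_t$. This proves \eqref{low1}.

By the chain rule, $I_T\le\sum_{t\le T}\tE D(n_{0,u_t}\|n_{0,\bw_t})$. As $u_t-\bw_t=p(w_t^\Theta-\bw_t)$, \eqref{low2} follows from \eqref{klg}. \qed

\paragraph{End of the proof of Theorem \ref{main}} Suppose that \eqref{kraft} fails. Put $\beta_\delta=\kappa_\delta/(1-\kappa_\delta)$, and choose $N$ and $\delta>0$ such that
$$
Z=\sum_{i\le N}c_i^{-1/\beta_\delta}>1 .
$$
Take centered i.i.d. models with distinct values $w^1,\dots,w^N\in[1-\delta,1]$. Let $\pi_i=c_i^{-1/\beta_\delta}/Z$, let $H=-\sum_i\pi_i\log\pi_i$, and choose $p=1-\kappa_\delta$. Then $\kappa_\delta-(1-p)^2=\beta_\delta p^2$.

Assume that for each $T$ some filter has $\rho^i_T\le c_i$ for all $i\le N$. Since $\sum_i\pi_i\log c_i=\beta_\delta(H-\log Z)$, Proposition \ref{lower} gives
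$$
I_T\le\frac{p^2}{4(1-\delta)^2}\sum_{t=1}^Tv_t\le H-\log Z\qquad\text{for all }T .
$$
In particular $v_t\to0$. The $w^i$ are distinct, so the one nearest to $\bw_t$ identifies $\Theta$ with probability tending to one. By Fano's inequality $I_T\to H$, which contradicts $Z>1$. This proves (ii).

Finally, $\Pi_T(N)$ is nondecreasing in $T$ by Lemma \ref{CM}. Its limit is found by applying (i) and (ii) with $c_1=\dots=c_N$. \qed

\section{The critical and supercritical cases}\label{CRIT}

\begin{theorem}\label{critical}
There are absolute constants $C_1,C_2>0$ such that, for $1\le\kappa\le3/2$ and $2\le N\le2^T$,
$$
C_1\le\frac{\log\Pi_T(N)}{T^{1/4}(\log N)^{3/4}+(\kappa-1)^3T}\le C_2 .
$$
The lower bound holds for all $1\le\kappa\le2$. Moreover, for each $1<\kappa\le2$ there are two centered i.i.d. models such that, for every filter and every $T$,
\begin{equation}\label{expo}
\max_{i=1,2}\rho^i_T(h)\ge\exp\{(\kappa-1)^3T/3200\}.
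\end{equation}
\end{theorem}

\paragraph{Proof} \textbf{I.} (Upper bound.) Let $\kappa\le8/7$, so that $\zeta\le1/4$ and $\zeta\le2(\kappa-1)$. Use Propositions \ref{onestep}(b) and \ref{potential} with equal weights and $\eta=\frac14(\log N/T)^{1/4}\le\frac14$. They give
$$
\log\rho^i_T(\hat h)\le\frac5\eta\log N+\frac{16}3(\eta^3+\zeta^3)T,
$$
which is of the stated order. For $8/7\le\kappa\le3/2$ take $h_t=Y_t$. Its risk is $(1-\kappa/2)^{-T/2}\le2^T$ and the optimal risk is at least $1$, so $\log\rho^i_T\le343(\kappa-1)^3T$.

\medskip
\textbf{II.} (Proof of \eqref{expo}.) Let $\delta=(\kappa-1)/10$, so that $\kappa_\delta\ge\kappa-5\delta=1+(\kappa-1)/2$. Take $w^1=1$, $w^2=1-\delta$, equal weights, and $p=0$. Under $\tP$ the observations are then independent of $\Theta$, so $v_t=\delta^2/4$. Now \eqref{low1} gives \eqref{expo}.

\medskip
\textbf{III.} (The term $T^{1/4}(\log N)^{3/4}$, for $1\le\kappa\le2$.) Put
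$$
k=\lfloor\log_2N\rfloor,\qquad n=\lfloor T/k\rfloor\ge\frac T{2k},\qquad\delta=\tfrac14n^{-1/4}.
$$
Cut $\{1,\dots,kn\}$ into $k$ consecutive blocks of length $n$. For $i\in\{0,1\}^k$, let $w^i_t=1-\delta i_j$ on the $j$th block and $w^i_t=1$ for $t>kn$. Give these $2^k\le N$ models equal weights, and take $p=1-(1-\delta)^{5/2}$. Then $\delta\le p\le\frac52\delta\le\frac58$, and
$$
\kappa_\delta-(1-p)^2\ge p(1-p)\ge\tfrac38\delta .
$$
Under $\tP$, the bit $\Theta_j$ is independent of the observations before the $j$th block. So each block, together with its bit, is a copy of the first, and $\sum_{t\le T}v_t=k\Sigma$ with $\Sigma=\sum_{t\le n}v_t$.

We show that $\Sigma\ge\delta^{-2}/2048$. If $I_n>1/4$, then \eqref{low2} gives $\Sigma\ge(1-\delta)^2/p^2\ge0.09\,\delta^{-2}$. Suppose that $I_n\le1/4$, and let $x_t=\tP(\Theta_1=1\,|\,\YY_{t-1})$ for $t\le n$. By Pinsker's inequality, $\tE(x_t-\frac12)^2\le I_n/2\le1/8$. Thus $v_t=\delta^2\,\tE x_t(1-x_t)\ge\delta^2/8$, and $\Sigma\ge n\delta^2/8=\delta^{-2}/2048$.

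By \eqref{low1}, $\log\Pi_T(N)$ is at least an absolute constant times $k/\delta=4kn^{1/4}$. Since $k\ge\frac12\log_2N$, this is of order $T^{1/4}(\log N)^{3/4}$. Together with step II it gives the lower bound. \qed

\section{Particular cases and applications}\label{PC}

\subsection{Stationary signals with unknown spectrum}

Let $\mathcal S$ be the class of centered stationary models with
$$
K(t,s)=\frac1{2\pi}\int_{-\pi}^\pi\cos((t-s)x)f(x)\,dx,
$$
where $f\ge0$ is even and continuous. It contains the stationary AR(1) and MA(1) sequences.

\begin{corollary}\label{stat}
Under \eqref{kappa}, there is a filter $h$ such that $T^{-1}\log\rho_T^\theta(h)\to0$ for every $\theta\in\mathcal S$ if and only if $\kappa\le1$.
\end{corollary}

\paragraph{Proof} For $\kappa>1$, such a filter is excluded by \eqref{expo}. Let $\kappa\le1$. Enumerate as $\theta_1,\theta_2,\dots$ the models whose $f$ is a positive cosine polynomial with rational coefficients.

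There is a filter $h$ with $\log\rho^i_T(h)=o(T)$ for each $i$. For $\kappa<1$, apply Theorem \ref{main} with $c_i=2^{i\beta}$. For $\kappa=1$, apply Propositions \ref{onestep}(b) and \ref{potential} to the first $N$ models, with $\pi_i$ proportional to $2^{-i}$ and $\eta_t=\frac12t^{-1/4}$. This gives $\log\rho^i_T\le(7i+1)T^{1/4}$ for $i\le N$, and Lemma \ref{compact} removes the restriction on $i$.

To pass to all of $\mathcal S$, consider two centered models whose $T\times T$ covariance matrices satisfy $K\le K'\le K+\epsilon\,\mathrm{Id}$. We claim that, for every filter,
\begin{equation}\label{compare}
\rho_T^K(h)\le e^{3\epsilon T/2}\rho_T^{K'}(h).
\end{equation}
Put $\Gamma=\mathrm{Id}+SK$ and $\Gamma'=\mathrm{Id}+SK'$. As $\frac12\le S<1$, we have $\Gamma\le\Gamma'\le(1+\epsilon)\Gamma$. Integration over the signal gives
$$
J^K_T(h)=\int\prod_{t\le T}\big[\varphi(y_t)e^{\kappa h_t^2/4}\big]\,(\det\Gamma)^{-1/2}\exp\Big\{\frac{\langle u,(\mathrm{Id}-\Gamma^{-1})u\rangle}{2S}\Big\}\,dy,
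$$
where $u_t=y_t-\kappa h_t/2$. Hence $J_T^K(h)\le(1+\epsilon)^{T/2}J^{K'}_T(h)$.

By the proof of Lemma \ref{CM}, $\bg_t$ is the variance of $X_t$ given $\sqrt SX_s+\varepsilon_s$, $s<t$. So $1+S\bg_t$ is the minimum of $\langle x,\Gamma x\rangle$ over vectors with $x_t=1$ and $x_s=0$ for $s>t$. It follows that
$$
0\le\bg_t'-\bg_t\le\epsilon(S^{-1}+\bg_t)\le2\epsilon(1+\bg_t).
$$
By \eqref{opt}, the optimal risk for $K'$ is at most $(1+2\epsilon)^{T/2}$ times that for $K$. This proves \eqref{compare}.

Given $\theta\in\mathcal S$ and $\epsilon>0$, some $\theta_i$ has its spectral density between $f$ and $f+\epsilon$. Then \eqref{compare} applies for every $T$, and $\limsup T^{-1}\log\rho^\theta_T(h)\le3\epsilon/2$. \qed

\subsection{Signals with a common covariance}

The threshold $\kappa=1$ is caused by the unknown covariance. It does not appear if only the mean is unknown.

\begin{corollary}
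Let $0<\kappa<2$. For any $N$ models with the same covariance there is a filter with $\rho^i_T(h)\le N^{\kappa/(2-\kappa)}$ for all $i$ and $T$.
\end{corollary}

\paragraph{Proof} The numbers $w_t$ are now common to all the models. So the function $r$ in $(H_{p,\Delta})$ may depend on $w=a^2$, and we take $r=aF$. By \eqref{tal}, $\mE=a\|V-U\|\le a(\sqrt{2D_1}+\sqrt{2D_2})$. With $p=1-\kappa/2$, the Cauchy-Schwarz inequality gives
$$
\mE^2\le\frac{4w}\kappa\Big(\frac{1-p}pD_1+D_2\Big).
$$
Since $2w\le2-\kappa+\kappa w$, inequality \eqref{dual} holds with $\Delta=0$. The rest of the proof of Theorem \ref{main}(i) applies with this $p$, for which $(1-p)/p=\kappa/(2-\kappa)$. \qed

\begin{thebibliography}{99}

\bibitem{AGW} E.~Adjakossa, Y.~Goude and O.~Wintenberger, Kalman recursions aggregated online, arXiv:2002.12173.

\bibitem{campbell} L.L.~Campbell, A coding theorem and R\'enyi's entropy, \textit{Information and Control} 8 (1965), 423--429.

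\bibitem{CBL} N.~Cesa-Bianchi and G.~Lugosi, \textit{Prediction, Learning, and Games}, Cambridge University Press, 2006.

\bibitem{CT} T.M.~Cover and J.A.~Thomas, \textit{Elements of Information Theory}, 2nd ed., Wiley, 2006.

\bibitem{KR} O.~Kjellqvist and A.~Rantzer, Minimax adaptive estimation for finite sets of linear systems, arXiv:2103.02479.

\bibitem{KLV08} M.L.~Kleptsyna, A.~Le Breton and M.~Viot, On the linear-exponential filtering problem for general Gaussian processes, \textit{SIAM J. Control Optim.} 47 (2008), 2886--2911.

\bibitem{KLV} M.L.~Kleptsyna, A.~Le Breton and M.~Viot, Filtering problems with exponential criteria for general Gaussian signals, arXiv:0908.2960.

\bibitem{LB} G.~Leung and A.R.~Barron, Information theory and mixing least-squares regressions, \textit{IEEE Trans. Inform. Theory} 52 (2006), 3396--3410.

\bibitem{magill} D.T.~Magill, Optimal adaptive estimation of sampled stochastic processes, \textit{IEEE Trans. Automat. Control} 10 (1965), 434--439.

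\bibitem{merhav} N.~Merhav, On optimum strategies for minimizing the exponential moments of a given cost function, arXiv:1103.2882.

\bibitem{NW} A.~No and T.~Weissman, Minimax filtering regret via relations between information and estimation, arXiv:1301.5096.

\bibitem{OD} U.~Orguner and M.~Demirekler, Risk-sensitive filtering for jump Markov linear systems, \textit{Automatica} 44 (2008), 109--118.

\bibitem{sibson} R.~Sibson, Information radius, \textit{Z. Wahrsch. Verw. Gebiete} 14 (1969), 149--160.

\bibitem{speyer} J.L.~Speyer, C.~Fan and R.N.~Banavar, Optimal stochastic estimation with exponential cost criteria, \textit{Proc. 31st IEEE Conference on Decision and Control} (1992), 2293--2298.

\bibitem{talagrand} M.~Talagrand, Transportation cost for Gaussian and other product measures, \textit{Geom. Funct. Anal.} 6 (1996), 587--600.

\bibitem{whittle} P.~Whittle, \textit{Risk-Sensitive Optimal Control}, Wiley, 1990.

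\end{thebibliography}

\end{document}
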